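# Optimal Model Averaging for Partially Linear Models: A Short Proof under Standardized Moment Bounds

Claude

*Autonomous unpublished manuscript*

**SUMMARY:** This article gives a short, self-contained proof of Zhang and Wang's theorem that Mallows-type averaging of partially linear models is asymptotically optimal under heteroscedasticity, with known or estimated variances. We work under their conditions and assume, as their proof does implicitly, that the moment bound also holds for the standardized errors. An example shows that the theorem is false if this assumption is left out. A tangent-plane bound replaces the usual uniform comparison of loss and risk, and the Cauchy–Schwarz inequality handles the estimated variances. The argument also removes a factor equal to the number of models from the rate condition.

**Keywords:** Asymptotic optimality; Convexity; Heteroscedasticity; Model averaging; Partially linear model

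## 1 Introduction

A partially linear model (PLM) requires a choice of covariates and a decision on which of them enter linearly. Model averaging avoids committing to one choice by weighting several fitted models. The weights are called asymptotically optimal if their squared loss, divided by the smallest loss over all weights, tends to one in probability. Following Li (1987), this property was established for linear models by Hansen (2007), Wan et al. (2010), Hansen & Racine (2012) and Liu & Okui (2013). Zhang & Wang (2019) obtained it for kernel-smoothed PLMs with heteroscedastic errors.[^1]

Their proof has two stages. For known variances, it invokes the proof of Theorem 1′ of Wan et al. (2010), which shows that the ratio of loss to risk tends to one uniformly in the weights. Since the loss is quadratic in the weights, this requires control of every *pair* of models, which is obtained from the inequalities of Whittle (1960). For estimated variances, the error in the penalty is expanded into five terms that are then bounded in turn.

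Later work has sharpened the theory in other settings. Zhang (2021) weakened the fourth-moment version of the rate condition of Wan et al. (2010) for least squares estimators. For such estimators with homoscedastic errors, Peng (2025) removed a factor equal to the number of models from that condition, but for optimality in risk rather than in loss. Bellec (2018) and Peng (2026) proved oracle inequalities for affine estimators under Gaussian and identically distributed sub-Gaussian errors, respectively. The latter work uses chaining and Maurey sampling. These results do not cover kernel smoothers with finitely many error moments and estimated unequal variances.

In this paper we shorten both stages. First, the uniform comparison of loss and risk is unnecessary, because a lower bound on the smallest loss suffices. The loss lies above its tangent plane at the weight that minimizes the risk, and this plane is linear in the weights, so the sum over pairs of models disappears. Second, we compare the squared residuals with the squared errors rather than with the variances. The squared errors cancel against a term already in the criterion, and one Cauchy–Schwarz bound replaces the five-term expansion. The only substantial probabilistic input is one moment bound, which we prove in full.

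The ingredients have precedents. Bounding an excess loss by a maximum over the vertices of the simplex is standard in aggregation (Juditsky & Nemirovski, 2000). Linearization at a population minimizer is used to bound optimal values in stochastic programming (Guigues et al., 2017). The cancellation leaves a quadratic form with zero diagonal, as in cross-validation (Li, 1987; Andrews, 1991). Our moment bound is a form of Whittle's inequality, and the bounds on the norm and diagonal of the hat matrices are those of Zhang & Wang (2019). Our contribution is to combine these into a direct proof.

One assumption needs attention. Zhang & Wang (2019) state their moment bound for the errors, but apply the argument of Wan et al. (2010) to the errors divided by their standard deviations. We state the bound needed for that step as Condition (M). Without it, both of their theorems are false as printed.

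Section 2 gives the setting and the theorems, Section 3 gives the counterexample, and Section 4 concludes. The complete proofs are in the Appendices.

[^1]: All numbering and comments refer to the working paper version, SSRN 2948380.

## 2 Model Averaging Estimation

### 2.1 Model and estimators

We observe
$$
y_i=\mu_i+\epsilon_i,\qquad \mu_i=\sum_{j=1}^\infty x_{ij}\beta_j+g(Z_i),\qquad i=1,\dots,n,
$$
with non-random covariates. The errors are independent, with mean zero and variances $\sigma_i^2$. In vector form $y=\mu+\epsilon$, and $\Omega=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2)$.

There are $S_n$ candidate models. Model $s$ has an $n\times p_s$ matrix $X_s$ of linear covariates and a $q_s$-dimensional nonparametric covariate $Z_{s,i}$. A kernel $k$ and a non-random bandwidth $h_s$ define its smoother matrix $K_s$ by
$$
K_{s,ij}=\frac{k\{(Z_{s,i}-Z_{s,j})/h_s\}}{\sum_{l=1}^n k\{(Z_{s,i}-Z_{s,l})/h_s\}}.
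$$
Let $\widetilde P_s$ be the orthogonal projection onto the column space of $(I-K_s)X_s$. The estimator of Speckman (1988) is $\widehat\mu_s=P_sy$, where
$$
P_s=\widetilde P_s(I-K_s)+K_s. \tag{1}
$$
For $w$ in the simplex $\mathcal W=\{w\in[0,1]^{S_n}:\sum_s w_s=1\}$, put $P(w)=\sum_s w_sP_s$ and $\widehat\mu(w)=P(w)y$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $|U|_\nu=(\mathrm E|U|^\nu)^{1/\nu}$. Limits are taken as $n\to\infty$. Constants do not depend on $n$, $i$ or $s$, and $C$ may change from line to line.

### 2.2 Weight choice and asymptotic optimality

The loss and the risk are $L_n(w)=\|\widehat\mu(w)-\mu\|^2$ and $R_n(w)=\mathrm EL_n(w)$. Let $R_{(s)}=\mathrm E\|\widehat\mu_s-\mu\|^2$ be the risk of model $s$. Fix an integer $G\ge1$ and define
$$
\xi_n=\inf_{w\in\mathcal W}R_n(w),\qquad r_n=\Big(\sum_{s=1}^{S_n}R_{(s)}^G\Big)^{1/(2G)}.
$$
When $\Omega$ is known, let $\widehat w$ minimize over $\mathcal W$ the criterion
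$$
C_n(w)=\|\widehat\mu(w)-y\|^2+2\operatorname{trace}\{P(w)\Omega\}. \tag{2}
$$

**Condition (C.1)** *The sums $\sum_j|K_{s,ij}|$ and $\sum_j|K_{s,ji}|$ are $O(1)$ uniformly in $i$ and $s$.*

**Condition (C.2′)** *$\max_i\mathrm E(\epsilon_i^{4G})=O(1)$, $\xi_n>0$ and $r_n/\xi_n\to0$.*

**Condition (M)** *There is a constant $m$ such that $|\epsilon_i|_{4G}\le m\sigma_i$ for all $i$.*

Condition (C.1) is that of Zhang & Wang (2019). Their Condition (C.2) has the same moment bound as (C.2′) but requires $S_n(r_n/\xi_n)^{2G}\to0$, so it implies (C.2′). Condition (M) is the moment bound for the vector $\Omega^{-1/2}\epsilon$ used in their Appendix A.1. It follows from (C.2′) when the variances are bounded away from zero. It also allows variances that approach zero, and it always holds for normal errors.

**Theorem 1** *Under Conditions (C.1), (C.2′) and (M),*
$$
\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}=1+O_p(r_n/\xi_n).
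$$
*In particular, the ratio tends to one in probability.*

When $\Omega$ is unknown, let $s^*$ be a non-random index maximizing $p_s+q_s$. Put $\widehat\epsilon=y-\widehat\mu_{s^*}$ and $\widehat\Omega=\operatorname{diag}(\widehat\epsilon_1^2,\dots,\widehat\epsilon_n^2)$. Let $\widetilde w$ minimize over $\mathcal W$ the feasible criterion
$$
\widehat C_n(w)=\|\widehat\mu(w)-y\|^2+2\operatorname{trace}\{P(w)\widehat\Omega\}. \tag{3}
$$
Write $\rho^{(s)}_{ii}$ for the diagonal entries of $P_s$, and let $\widetilde p=\max_sp_s$ and $h=\min_sh_s$. The next four conditions are unchanged from Zhang & Wang (2019).

**Condition (C.3)** *$\|\mu\|^2=O(n)$.*

**Condition (C.4)** *$\max_s|\operatorname{trace}(K_s)|=O(h^{-1})$.*

**Condition (C.5)** *For some constant $c$, $|\rho^{(s)}_{ii}|\le cn^{-1}|\operatorname{trace}(P_s)|$ for all $i$ and $s$.*

**Condition (C.6)** *$h^{-2}=O(n)$ and $\widetilde p^{\,2}=O(n)$.*

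Conditions (C.4)–(C.6) serve only to make the diagonal entries $O(n^{-1/2})$. Condition (C.3) serves only to bound the norm of the residuals. The main theorem is the following.

**Theorem 2** *Under Conditions (C.1), (C.2′), (M) and (C.3)–(C.6),*
$$
\frac{L_n(\widetilde w)}{\inf_{w\in\mathcal W}L_n(w)}=1+O_p(r_n/\xi_n).
$$
*In particular, the ratio tends to one in probability.*

**Remark 1.** Display (A.13) of Zhang & Wang (2019) bounds the rank of $P_{s^*}$ by $\widetilde p$. That bound holds for $\widetilde P_{s^*}$, but $P_{s^*}$ contains the smoother and can have rank $n$. Our proof does not need this step.

**Remark 2.** In both theorems, Condition (M) may be replaced by $\operatorname{trace}(P_sP_s^{\mathrm T})\le CR_{(s)}$ for all $s$. Under (C.1), this holds whenever every candidate has risk at least a fixed multiple of $n$. The small change to the proof is given in Appendix A.4.

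## 3 A Counterexample without Condition (M)

The following example satisfies the printed Conditions (C.1)–(C.6) of Zhang & Wang (2019), yet both loss ratios are at least 5 with probability tending to one. Its errors are usually all zero, but rare large values make the risk diverge.

### 3.1 Data generation process

Let $n=2N^2$ with $N=8,16,32,\dots$. Place the $Z_i\in[0,1]^2$ in pairs, at $(a/N,b/N)$ and $(a/N+1/(4N),b/N)$ for integers $0\le a,b<N$. Every candidate uses these $Z_i$, the bandwidth $1/(2N)$ and the kernel $k(u)\propto\|u\|^2\,1(\|u\|\le1)$. The common smoother $K$ is then the permutation matrix that exchanges the two members of each pair.

Choose orthonormal vectors $v_1,\dots,v_5$ with entries $\pm n^{-1/2}$ and opposite signs within each pair, so that $Kv_l=-v_l$. Five columns of a Hadamard matrix of order $N^2$ supply the signs. Let $g=0$ and $\mu=v_2+v_5/n$. The three candidates have linear covariates
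$$
\{v_1\},\qquad\{v_1,v_2\},\qquad\{v_1,v_3,v_4\},
$$
so $p_s=s$ and $s^*=3$. Each error takes the values $\pm n^{1/3}$ with probability $n^{-4/3}/2$ each, and is zero otherwise. Thus $\mathrm E\epsilon_i^4=1$ and $\sigma_i^2=n^{-2/3}$.

### 3.2 Results

Here $P_s=K+2X_sX_s^{\mathrm T}$ is an orthogonal matrix whose diagonal entries all equal $2s/n$. Conditions (C.1) and (C.3)–(C.6) are immediate. The squared bias is
$$
\|P(w)\mu-\mu\|^2=4\{(1-w_2)^2+n^{-2}\}, \tag{4}
$$
so $R_{(s)}\le8+n^{1/3}$. Every $P(w)$ fixes the $n/2$-dimensional space of vectors that are constant on pairs, so $\xi_n\ge n^{1/3}/2$. Hence (C.2) holds with $G=1$.

With probability at least $1-n^{-1/3}$ we have $\epsilon=0$. On this event $L_n(w)$ equals (4), and its minimum is $4n^{-2}$. Both criteria take the form
$$
L_n(w)+\lambda(w_1+2w_2+3w_3),
$$
with $\lambda=4n^{-2/3}$ for (2) and $\lambda=16(1+n^{-2})/n$ for (3). In either case $16/n\le\lambda\le8$. The minimizer has $w_3=0$ and $1-w_2=\lambda/8\ge2/n$. Its loss is therefore at least $20n^{-2}$, five times the minimum.

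## 4 Concluding remarks

The proof uses the partially linear structure only through the bounds $\|P_s\|=O(1)$ and, for Theorem 2, $\max_{i,s}|\rho_{ii}^{(s)}|=O(n^{-1/2})$. It therefore applies to any non-random hat matrices with these properties, under (C.2′), (M) and, for Theorem 2, (C.3).

Two questions are not settled here. The first concerns bandwidths chosen from the data, which the original theorems also leave aside. The second arises because the kernel in Section 3 vanishes at the origin. The conditions allow this, but Theorem 2 may hold without (M) for a narrower class of kernels.

## Appendices

### A.1 A moment bound

**Lemma** *Assume (M) and $\max_i\sigma_i=O(1)$. Let $u_s=a_s+A_s\epsilon$, where the vectors $a_s$ and the $n\times n$ matrices $A_s$ are non-random. If $\mathrm E\|u_s\|^2\le CR_{(s)}$ for all $s$, then*
$$
\max_s|\epsilon^{\mathrm T}u_s-\mathrm E(\epsilon^{\mathrm T}u_s)|=O_p(r_n).
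$$

*Proof.* Put $\nu=2G$. Martingale differences $d_i$ with finite $\nu$th moments satisfy
$$
\Big|\sum_id_i\Big|_\nu^2\le(\nu-1)\sum_i|d_i|_\nu^2. \tag{A.1}
$$
This inequality is in Rio (2009). We include a proof by the smoothness calculation of Pinelis (1994). By induction, it suffices to show that $|U+V|_\nu^2\le|U|_\nu^2+(\nu-1)|V|_\nu^2$ when $\mathrm E(V\mid U)=0$, and we may assume $|U|_\nu>0$. The polynomial $\phi(t)=\mathrm E\{(U+tV)^\nu\}$ satisfies $\phi(t)\ge\phi(0)>0$ by Jensen's inequality. So $f=\phi^{2/\nu}$ is smooth and $f'(0)=0$. Using $2/\nu\le1$ and then Hölder's inequality,
$$
f''(t)\le2(\nu-1)\phi(t)^{2/\nu-1}\mathrm E\{(U+tV)^{\nu-2}V^2\}\le2(\nu-1)|V|_\nu^2.
$$
Taylor's formula gives $f(1)\le f(0)+(\nu-1)|V|_\nu^2$, which proves (A.1).

For $u=a+A\epsilon$, the variable $\epsilon^{\mathrm T}u-\mathrm E(\epsilon^{\mathrm T}u)$ is the sum of the martingale differences
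$$
d_i=\epsilon_i\Big\{a_i+\sum_{j<i}(A_{ij}+A_{ji})\epsilon_j\Big\}+A_{ii}(\epsilon_i^2-\sigma_i^2).
$$
By (M), $|\epsilon_i|_\nu\le m\sigma_i$ and $|\epsilon_i^2-\sigma_i^2|_\nu\le2m^2\sigma_i^2$. Independence and (A.1), applied to the inner sum, give
$$
|d_i|_\nu^2\le C\sigma_i^2\Big\{a_i^2+\sum_{j\le i}(A_{ij}^2+A_{ji}^2)\sigma_j^2\Big\}.
$$
Applying (A.1) to the outer sum,
$$
|\epsilon^{\mathrm T}u-\mathrm E(\epsilon^{\mathrm T}u)|_\nu^2\le C\sum_i\sigma_i^2\Big(a_i^2+\sum_jA_{ij}^2\sigma_j^2\Big)\le C\,\mathrm E\|u\|^2. \tag{A.2}
$$
Hence the maximum in the statement has $\nu$th moment at most $C\sum_sR_{(s)}^G=Cr_n^\nu$, and Markov's inequality gives the result. ∎

### A.2 Proof of Theorem 1

By the Cauchy–Schwarz inequality and (C.1),
$$
\|K_sx\|^2\le\sum_i\Big(\sum_j|K_{s,ij}|\Big)\Big(\sum_j|K_{s,ij}|x_j^2\Big)\le C\|x\|^2.
$$
So (1) gives $\|P(w)\|\le C$ on $\mathcal W$. Write
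$$
e(w)=\widehat\mu(w)-\mu=b(w)+P(w)\epsilon,\qquad b(w)=P(w)\mu-\mu,
$$
and let $e_s$ and $b_s$ be the corresponding vectors for model $s$. Then $e(w)=\sum_sw_se_s$ and $\mathrm E\|e_s\|^2=R_{(s)}$.

*The smallest loss.* Let $\bar w$ be a non-random minimizer of $R_n$ on $\mathcal W$, and put $\bar e=e(\bar w)$, $\bar b=b(\bar w)$ and $\bar P=P(\bar w)$. The derivative of $R_n$ at $\bar w$ towards any $w\in\mathcal W$ is nonnegative, which says that
$$
\mathrm E\{\bar e^{\mathrm T}e(w)\}\ge\mathrm E\|\bar e\|^2=\xi_n. \tag{A.3}
$$
Next,
$$
\bar e^{\mathrm T}e_s=\bar b^{\mathrm T}b_s+\epsilon^{\mathrm T}u_s,\qquad u_s=\bar P^{\mathrm T}e_s+P_s^{\mathrm T}\bar b.
$$
Since $\|\bar b\|^2\le\xi_n\le R_{(s)}$, we have $\mathrm E\|u_s\|^2\le CR_{(s)}$. The Lemma gives
$$
\Delta:=\max_s|\bar e^{\mathrm T}e_s-\mathrm E(\bar e^{\mathrm T}e_s)|=O_p(r_n).
$$
By averaging over $s$, $\bar e^{\mathrm T}e(w)$ is within $\Delta$ of its mean for every $w\in\mathcal W$, including $\bar w$. From $\|e(w)-\bar e\|^2\ge0$ and (A.3), we obtain for all $w\in\mathcal W$
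$$
L_n(w)\ge2\bar e^{\mathrm T}e(w)-\|\bar e\|^2\ge2(\xi_n-\Delta)-(\xi_n+\Delta)=\xi_n-3\Delta. \tag{A.4}
$$

*The excess loss.* Expanding $\|e(w)-\epsilon\|^2$ in (2) gives
$$
C_n(w)=L_n(w)+\|\epsilon\|^2-2\sum_sw_sD_s,\qquad D_s=\epsilon^{\mathrm T}e_s-\operatorname{trace}(P_s\Omega). \tag{A.5}
$$
Since $\widehat w$ minimizes $C_n$, its loss exceeds the smallest loss by at most $4\max_s|D_s|$. The event $3\Delta<\xi_n$ has probability tending to one, and on it (A.4) yields
$$
0\le\frac{L_n(\widehat w)}{\inf_{w\in\mathcal W}L_n(w)}-1\le\frac{4\max_s|D_s|}{\xi_n-3\Delta}. \tag{A.6}
$$
Finally, $\operatorname{trace}(P_s\Omega)=\mathrm E(\epsilon^{\mathrm T}e_s)$, so the Lemma with $u_s=e_s$ gives $\max_s|D_s|=O_p(r_n)$. ∎

### A.3 Proof of Theorem 2

Let $Q_s$ be the diagonal part of $P_s$. Displays (A.5) and (A.6) hold for $\widehat C_n$ and $\widetilde w$ when $D_s$ is replaced by
$$
\epsilon^{\mathrm T}e_s-\operatorname{trace}(P_s\widehat\Omega)=\epsilon^{\mathrm T}(e_s-Q_s\epsilon)+\sum_i\rho_{ii}^{(s)}(\epsilon_i^2-\widehat\epsilon_i^2). \tag{A.7}
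$$
It suffices to show that both terms on the right are $O_p(r_n)$ uniformly in $s$.

The first term has mean zero, because $P_s-Q_s$ has zero diagonal. Moreover,
$$
\mathrm E\|e_s-Q_s\epsilon\|^2=\|b_s\|^2+\sum_{i\ne j}P_{s,ij}^2\sigma_j^2\le R_{(s)},
$$
so the Lemma applies.

For the second term, compute the trace of $\widetilde P_s(I-K_s)$ in an orthonormal basis extending one of the range of $\widetilde P_s$. With (C.4) and (C.6), this gives
$$
|\operatorname{trace}(P_s)|\le p_s\|I-K_s\|+|\operatorname{trace}(K_s)|\le Cn^{1/2}.
$$
Thus $|\rho_{ii}^{(s)}|\le Cn^{-1/2}$ by (C.5). Since $\epsilon-\widehat\epsilon=e_{s^*}$, the Cauchy–Schwarz inequality gives
$$
\max_s\Big|\sum_i\rho_{ii}^{(s)}(\epsilon_i^2-\widehat\epsilon_i^2)\Big|\le Cn^{-1/2}\|e_{s^*}\|\,\|\epsilon+\widehat\epsilon\|. \tag{A.8}
$$
Here $\mathrm E\|e_{s^*}\|^2=R_{(s^*)}\le r_n^2$. Also $\widehat\epsilon=(I-P_{s^*})(\mu+\epsilon)$, so (C.3) gives $\mathrm E\|\epsilon+\widehat\epsilon\|^2\le C(\|\mu\|^2+\mathrm E\|\epsilon\|^2)=O(n)$. The right side of (A.8) is therefore $O_p(r_n)$. ∎

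### A.4 Proof of Remark 2

In deriving (A.2), use the bound $|\epsilon_i|_{4G}\le C$ from (C.2′) in place of (M). The right side of (A.2) becomes $C\{\|a\|^2+\operatorname{trace}(AA^{\mathrm T})\}$. The Lemma is applied with $A_s=\bar P^{\mathrm T}P_s$, $P_s$ and $P_s-Q_s$. In each case $\|a_s\|^2\le CR_{(s)}$ and $\operatorname{trace}(A_sA_s^{\mathrm T})\le C\operatorname{trace}(P_sP_s^{\mathrm T})\le CR_{(s)}$. All three conclusions therefore stand, and (M) is used nowhere else. ∎
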